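# Nonparametric Sequential Prediction with Cube-Root Regret While Learning the Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel strategy for stationary and ergodic processes should have small regret to the best of several learned kernels, and should reach the optimal average loss in the limit. For continuous, strongly convex losses, Uziel (2020) combined these goals with regret $O(\sqrt T)$. The known faster rates need an extra condition on the loss, such as Lipschitz continuity. We give an algorithm that needs no extra condition and has regret $O(T^{1/3}\ln^{2/3}N+\ln N)$ against $N$ learned kernels. For each fixed loss the regret can be made $o(T^{1/3})$. The average loss is asymptotically optimal for every stationary and ergodic process. More generally, we determine the minimax regret up to universal constants for every modulus of continuity of the loss and every decision set. We also show that no rule that averages the kernels' predictions attains these rates.

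## 1 Introduction

In sequential prediction, a learner repeatedly chooses an action and pays a loss that depends on the next observation (Cesa-Bianchi and Lugosi, 2006). When the observations are stationary and ergodic, there is a smallest achievable long-run average loss (Algoet, 1994). Strategies that reach it by combining histogram or kernel experts are known for portfolio selection (Györfi and Schäfer, 2003; Györfi *et al.*, 2006) and for regression (Biau *et al.*, 2010). Gaillard and Baudin (2014) treated general convex Lipschitz losses.

On a finite sample, the choice of kernel matters. Uziel (2020) therefore proposed the algorithm ONLK, which learns kernels with a neural network and combines them with the Weak Aggregating Algorithm of Kalnishkan and Vyugin (2005). His main theorem concerns continuous, strongly convex losses. It states that the regret to the best learned kernel is $O(\sqrt T)$, and that the optimal average loss is reached for algebraically mixing processes with a bounded density.

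Faster aggregation is known under stronger hypotheses. Mixable and exp-concave losses admit constant regret (Vovk, 1998; Kivinen and Warmuth, 1999). A $\sigma$-strongly convex loss that is also $G$-Lipschitz is exp-concave (Hazan *et al.*, 2007), which gives regret $(G^2/\sigma)\ln N$ against $N$ experts. The same two conditions underlie the fast rates of Lecué and Rigollet (2014) and Wintenberger (2017), and Zhou *et al.* (2020) use relative versions of both. A continuous convex loss, however, can be arbitrarily steep near the boundary of the decision set. To our knowledge, no exponent below $1/2$ was known for the full class of continuous, strongly convex losses.

In this paper we show that the correct exponent is $1/3$. Our algorithm, Shifted Aggregation of Kernels (SAK), moves the weighted average of the experts into the decision set by an amount that depends on their disagreement. Its regret is optimal for every modulus of continuity. For $\alpha$-Hölder losses the exponent is $(1-\alpha)/(3-\alpha)$. For steep Lipschitz losses of bounded range, the regret is linear in $G$, whereas the classical bound is quadratic. SAK also meets the asymptotic goal without mixing or density assumptions. That last part uses a classical argument, and the new content lies in the regret bounds.

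Section 2 sets up the game and the two goals. Section 3 presents SAK and proves its guarantee. Section 4 proves a matching lower bound, and a larger lower bound for averaging rules such as the one in ONLK.

## 2 Problem formulation

Let $\mathcal X\triangleq[-D,D]^d$, and let $\mathcal Y\subset\mathbb R^m$ be compact and convex with more than one point. By passing to its affine hull, we may assume that $\mathcal Y$ has nonempty interior. In round $t$ the player chooses $y_t\in\mathcal Y$ as a measurable function of $x_1^{t-1}\triangleq(x_1,\dots,x_{t-1})$, observes $x_t\in\mathcal X$, and pays $l(y_t,x_t)$.

The loss $l$ is known, continuous and $\sigma$-strongly convex for some $\sigma>0$. That is, $l(\cdot,x)-\frac\sigma2\|\cdot\|^2$ is convex for every $x$, where the norm is Euclidean. We scale $l$ so that $|l(y,x)-l(y',x)|\le1$ for all $y,y',x$.

Suppose that the observations come from a stationary and ergodic process $(X_t)_{-\infty}^{\infty}$, and let $\mathcal F_\infty$ be generated by $X_{-1},X_{-2},\dots$. Algoet (1994) proved that every strategy satisfies

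$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^Tl(y_t,X_t)\ \ge\ \mathcal V^*\triangleq\mathbb E\Big[\min_{y\in\mathcal Y}\mathbb E[l(y,X_0)\mid\mathcal F_\infty]\Big]\quad\text{a.s.}\tag{1}$$

Our bounds depend on $\mathcal Y$ through its minimal width $w$. We write

$$w\triangleq\min_{\|e\|=1}\max_{a,b\in\mathcal Y}\langle a-b,e\rangle,\qquad \mu\triangleq\sigma w^2,\qquad \rho(y,y')\triangleq\min\Big\{1,\frac{\|y-y'\|}{w}\Big\}.$$

The support function of the compact convex set $\mathcal Y-\mathcal Y$ is at least $w$ on unit vectors. This set therefore contains the ball of radius $w$ about the origin. It follows that for all $y,y'\in\mathcal Y$ there are $a,b\in\mathcal Y$ with

$$y-y'=\rho(y,y')\,(a-b).\tag{2}$$

We fix a measurable choice of $(a,b)$, for example the pair of least norm.

**Definition 1** (Modulus). *A modulus is a concave nondecreasing function $\omega:[0,1]\to[0,1]$ with $\omega(1)=1$. It is vanishing if $\omega(\delta)\to0$ as $\delta\to0$. The class $\mathcal L(\sigma,\omega)$ consists of the continuous, $\sigma$-strongly convex losses such that*

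$$|l(y,x)-l(y',x)|\le\omega(\rho(y,y'))\quad\text{for all }y,y',x.$$

By concavity, $\omega(\delta)/\delta$ is nonincreasing. In particular, $\omega(\delta)\ge\delta$.

Definition 1 places no new restriction on the loss, since $\omega\equiv1$ is always admissible. Moreover, every function $g:[0,1]\to[0,1]$ with $g(0)=g(0+)=0$ lies below a vanishing modulus. To see this, choose $A_n\ge1$ with $g(\delta)\le1/n+A_n\delta$ for all $\delta$, and put

$$\omega(\delta)=\min\Big\{1,\ \inf_{n\ge1}\,(1/n+A_n\delta)\Big\}.\tag{3}$$

Since $l$ is uniformly continuous, it always has a vanishing modulus.

### 2.1 Sequential prediction using learned kernels

A *learned kernel* $K$ with window $k$ is a sequence of nonnegative functions $K_t$ on $\mathcal X^k\times\mathcal X^k$, where $K_t$ is computed from $x_1^{t-1}$ by any measurable rule. Its *kernel expert* predicts

$$y_t^K\triangleq\arg\min_{y\in\mathcal Y}\sum_{s=k+1}^{t-1}K_t\big(x_{s-k}^{s-1},x_{t-k}^{t-1}\big)\,l(y,x_s).\tag{4}$$

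If no weight is positive, the expert plays a fixed default action. We use two kinds of kernels.

A *Mahalanobis kernel* has the form $K_t(u,v)=\chi\big((u-v)^\top M_t(u-v)\big)$, with a learned positive semidefinite matrix $M_t$. The profile $\chi$ is bounded, positive on $(0,1)$ and zero on $[1,\infty)$. This is the form used by ONLK, with the bandwidth absorbed into $M_t$.

The *cell kernel* $C_k$ involves no learning. Divide $\mathcal X$ into $2^{kd}$ dyadic cubes, nested in $k$, and take the product partition of $\mathcal X^k$. Then $C_k(u,v)$ is $1$ if $u$ and $v$ lie in the same cell, and $0$ otherwise.

Following Uziel (2020), we set the learner two goals.

**Short-term goal:** For a class $\mathcal K$ of learned kernels, and on every sequence of observations, to bound

$$\mathbf{Regret}(\mathcal K,T)\triangleq\sum_{t=1}^Tl(y_t,x_t)-\inf_{K\in\mathcal K}\sum_{t=1}^Tl(y_t^K,x_t).$$

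**Long-term goal:** To make the average loss converge almost surely to $\mathcal V^*$.

The optimal regret for $N$ kernels will be described by the function

$$\Psi(T,L)\triangleq L+\sup_{0<\delta\le1}\min\Big\{\sqrt{TL\,\delta\,\omega(\delta)},\ \frac{L\,\omega(\delta)}{\mu\delta}\Big\}\tag{5}$$

at $L=1+\ln N$. It is nondecreasing in $L$, and $\Psi(T,CL)\le C\,\Psi(T,L)$ for $C\ge1$.

## 3 Shifted Aggregation of Kernels (SAK)

SAK combines a countable pool of experts. Expert $i$ predicts $y_t^i\in\mathcal Y$ and is *active* from round $\tau_i$ on, where $1=\tau_1\le\tau_2\le\cdots$ and $\tau_i\to\infty$. Algorithm 1 is built from three components.

**The pool of experts** Given $N$ learned kernels, the *standard pool* takes their experts as numbers $1,\dots,N$, all active from the start. These may be the kernels produced by the networks of ONLK. Expert $N+k$ uses the cell kernel $C_k$ and becomes active in round $2^k$. Round $t$ thus involves at most $N+\log_2t$ experts.

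**Shifting the average** Suppose we have finitely many predictions $y^i$, probabilities $p_i$ and learning rates $\eta_i\in(0,1/8]$. Put $\bar y=\sum_ip_iy^i$ and $\rho_i=\rho(y^i,\bar y)$. By (2), we can write $y^i-\bar y=\rho_i(a_i-b_i)$ with $a_i,b_i\in\mathcal Y$. The *shifted average* is

$$y\triangleq\frac{\bar y+\sum_ip_i\gamma_i\rho_i\,(a_i+b_i)}{1+\lambda},\qquad\gamma_i\triangleq4\eta_i\,\omega(\rho_i),\qquad\lambda\triangleq2\sum_ip_i\gamma_i\rho_i.\tag{6}$$

This is a convex combination of points of $\mathcal Y$, but it may lie outside the convex hull of the $y^i$. If $\mathcal Y$ is centrally symmetric, each $(a_i+b_i)/2$ can be taken to be its center, and (6) pulls $\bar y$ toward the center.

Shrinking the decision set to handle bounded convex functions is an idea of Flaxman *et al.* (2005). Here the size of the shift follows the spread of the experts, so that strong convexity can pay for most of it.

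**Weighting the experts** Define

$$c(\eta)\triangleq\sup_{0\le\delta\le1}\Big\{10\,\eta\,\delta\,\omega(\delta)-\frac{\mu\delta^2}{4}\Big\},\qquad h(s)\triangleq\min_{0<\eta\le1/8}\Big\{\frac1\eta+s\,c(\eta)\Big\}\quad(s\ge0).$$

The function $c$ is nonnegative, nondecreasing and Lipschitz, so the minimum exists. The function $h$ is nondecreasing and at least $8$. Put

$$\pi_i\triangleq\frac1{i(i+1)},\qquad L_i\triangleq1+\ln i,\qquad\eta_{t,i}\triangleq\frac1{h(t/L_i)},\qquad c_{t,i}\triangleq c(\eta_{t,i}),\qquad\kappa_{t,i}\triangleq\frac{\eta_{t,i}}{\eta_{t-1,i}}\le1.$$

We give each expert its own learning rate and weight it in proportion to that rate, as in Chernov and Vovk (2009) and Gaillard *et al.* (2014). To let the rates decrease, we adapt the correction toward the prior of Orseau *et al.* (2017).

---

**Algorithm 1** Shifted Aggregation of Kernels (SAK)

**Input:** $\mathcal Y$, $\sigma$, $\omega$ and a pool of experts.

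**For** $t=1,2,\dots$, with $i$ ranging over the active experts:

1. If $\tau_i=t$, set $V_{t-1,i}=\pi_i$.
2. Set $\beta_t=\sum_i(1-\kappa_{t,i})\pi_i$ and
$$W_{t,i}=\frac{\kappa_{t,i}V_{t-1,i}+(1-\kappa_{t,i})\pi_i}{1+2\beta_t}.$$
3. Choose probabilities $p_{t,i}\propto\eta_{t,i}W_{t,i}\exp(-\eta_{t,i}c_{t,i})$.
4. Play the shifted average $y_t$ of the $y_t^i$, with probabilities $p_{t,i}$ and rates $\eta_{t,i}$.
5. Observe $x_t$ and put $r_{t,i}=l(y_t,x_t)-l(y_t^i,x_t)$.
6. Set $V_{t,i}=W_{t,i}\exp\big(\eta_{t,i}(r_{t,i}-c_{t,i})\big)$.

---

The aggregation uses neither gradients nor the horizon $T$.

### 3.1 Theoretical Guarantee

**Theorem 1** (SAK). *Let $l\in\mathcal L(\sigma,\omega)$. For every pool, every sequence of observations and all $j,T\ge1$,*

$$\sum_{t=1}^Tl(y_t,x_t)-\sum_{t=1}^Tl(y_t^j,x_t)\le\tau_j-1+300\,\Psi(T,1+\ln j).\tag{7}$$

*In particular, for the standard pool built on a class $\mathcal K$ of $N$ learned kernels, and with $L=1+\ln N$,*

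$$\mathbf{Regret}(\mathcal K,T)\le300\,\Psi(T,L)\le300\Big(L+\Big(\frac{TL^2}{\mu}\Big)^{1/3}\Big).\tag{8}$$

*If $\omega$ is vanishing, then $\Psi(T,L)=o(T^{1/3})$ as $T\to\infty$. Finally, with the standard pool and any modulus, every stationary and ergodic process satisfies*

$$\lim_{T\to\infty}\frac1T\sum_{t=1}^Tl(y_t,X_t)=\mathcal V^*\quad\text{a.s.}\tag{9}$$

Two cases of (5) can be computed directly. First, let $\omega(\delta)=\delta^\alpha$ with $0\le\alpha\le1$, and let $T\ge L/\mu^2$. The first term of the minimum increases in $\delta$ and the second is nonincreasing. They meet at $\delta^{3-\alpha}=L/(\mu^2T)$, so

$$\Psi(T,L)=L+\frac L\mu\Big(\frac{\mu^2T}{L}\Big)^{\frac{1-\alpha}{3-\alpha}}.$$

Second, let $l$ be $G$-Lipschitz in $y$, with $\Lambda\triangleq Gw\ge1$. Then $\omega(\delta)=\min\{1,\Lambda\delta\}$ is admissible, and $\Psi(T,L)\le L(1+\Lambda/\mu)$. The bound obtained from exp-concavity is $(\Lambda^2/\mu)\ln N$.

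The proof rests on two lemmas. The first is the main step. It establishes a form of mixability up to an additive error, in the spirit of the variance inequality of Audibert (2009).

**Lemma 1** (One round). *Let $y$ be the shifted average (6). For every $x\in\mathcal X$, the numbers $r_i=l(y,x)-l(y^i,x)$ satisfy*

$$\sum_ip_i\,(r_i+\eta_ir_i^2)\le\sum_ip_i\,c(\eta_i).$$

*Proof.* Let $f=l(\cdot,x)-\min_{\mathcal Y} l(\cdot,x)$, so that $0\le f\le1$. Put

$$\Delta_i=f(\bar y)-f(y^i),\qquad s_i=4\eta_i\Delta_i,\qquad J=-\sum_ip_i\Delta_i,\qquad Q=\sum_ip_i\eta_i\Delta_i^2.$$

Then $|s_i|\le\gamma_i\le1/2$. Strong convexity gives

$$J\ge\frac\sigma2\sum_ip_i\|y^i-\bar y\|^2\ge\frac\mu2\sum_ip_i\rho_i^2.\tag{10}$$

We compare $y$ with a point that leans toward the experts that do well on $x$:

$$z\triangleq\bar y+\sum_ip_is_i(y^i-\bar y)=\bar y+\sum_ip_i\big(\tfrac12+s_i\big)(y^i-\bar y).$$

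The two expressions agree because $\sum_ip_i(y^i-\bar y)=0$. The coefficients $p_i(\frac12+s_i)$ are nonnegative and sum to at most $1$. Hence $z\in\mathcal Y$, and by convexity

$$f(z)\le f(\bar y)-\sum_ip_i\big(\tfrac12+s_i\big)\Delta_i=f(\bar y)+\frac J2-4Q.$$

The player cannot choose $z$, since it depends on $x$. However, whatever $x$ is, (6) can be rewritten as

$$(1+\lambda)\,y=z+\sum_ip_i\rho_i\big[(\gamma_i-s_i)\,a_i+(\gamma_i+s_i)\,b_i\big].$$

The coefficients of the $a_i$ and $b_i$ are nonnegative and sum to $\lambda$. Therefore

$$f(y)\le\frac{f(z)+\lambda}{1+\lambda}\le f(z)+\lambda.$$

The same argument applied directly to (6) gives $f(y)\le f(\bar y)+\lambda$. So $u\triangleq f(y)-f(\bar y)$ satisfies

$$u\le\lambda\qquad\text{and}\qquad u\le\lambda+\frac J2-4Q.$$

The first inequality and $|u|\le1$ give $u^2\le|u|\le2\lambda-u$. Since $r_i=u+\Delta_i$ and $\eta_i\le1/8$, we also have $\eta_ir_i^2\le u^2/4+2\eta_i\Delta_i^2$. It follows that

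$$\sum_ip_i(r_i+\eta_ir_i^2)\le u-J+\frac{u^2}4+2Q\le\frac34u+\frac\lambda2-J+2Q\le\frac54\lambda-\frac58J-Q.$$

By (6) and (10), the right side is at most

$$\sum_ip_i\Big(10\,\eta_i\rho_i\,\omega(\rho_i)-\frac{\mu\rho_i^2}4\Big)\le\sum_ip_i\,c(\eta_i).\qquad\square$$

**Lemma 2** (Tuning). *For $L\ge1$, $T\ge1$ and $0\le s'\le s$:*

*(a) $h(Ls)\le L\,h(s)$.*

*(b) $(s-s')\,c(1/h(s))\le h(s)-h(s')$.*

*(c) $L\,h(T/L)\le41\,\Psi(T,L)$.*

*Proof.* Let $\eta$ attain the minimum that defines $h(s)$. Then $h(Ls)\le1/\eta+Ls\,c(\eta)\le L\,h(s)$, which is (a).

For (b), note that $h(s')\le1/\eta+s'c(\eta)=h(s)-(s-s')c(\eta)$. Also $1/h(s)\le\eta$, so $c(1/h(s))\le c(\eta)$.

For (c), write $\Psi=\Psi(T,L)$ and now take $\eta=L/(40\Psi)\le1/40$. Suppose that $\delta$ makes the expression defining $c(\eta)$ positive. Then $L\omega(\delta)/(\mu\delta)>\Psi$, so (5) forces $TL\delta\omega(\delta)\le\Psi^2$. Hence $10\,T\eta\,\delta\,\omega(\delta)\le\Psi/4$. This shows that $Tc(\eta)\le\Psi/4$, and so $L\,h(T/L)\le L/\eta+Tc(\eta)\le41\Psi$. $\square$

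*Proof of Theorem 1.* We first bound the total weight, then derive the regret bounds, and finally prove the long-term guarantee.

**First step** Let $\Pi_t\in[1/2,1]$ be the sum of $\pi_i$ over the experts active in round $t$. We show by induction that $\sum_iV_{t,i}\le\Pi_t$.

After line 1 of round $t$, we have $\sum_iV_{t-1,i}\le\Pi_t$. Hence

$$\sum_iW_{t,i}\le\frac{\Pi_t+\beta_t}{1+2\beta_t}\le\Pi_t.$$

Drop the index $t$ for a moment. We use $e^v\le1+v+v^2$ for $|v|\le1$, and then Lemma 1 with the probabilities of line 3:

$$\sum_iV_i\le\sum_iW_ie^{-\eta_ic_i}\big(1+\eta_i(r_i+\eta_ir_i^2)\big)\le\sum_iW_ie^{-\eta_ic_i}(1+\eta_ic_i)\le\sum_iW_i.$$

This completes the induction. In particular, $V_{t,i}\le1$.

**Second step** Fix $j$. Each round before $\tau_j$ contributes at most $1$ to the left side of (7), so we may assume $T\ge\tau_j$. Put

$$S_t=\frac1{\eta_{t,j}}\ln\frac{V_{t,j}}{\pi_j},\qquad H=L_j\,h(T/L_j).$$

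Then $S_{\tau_j-1}=0$. By concavity of the logarithm,

$$\ln\frac{W_{t,j}}{\pi_j}\ge\kappa_{t,j}\ln\frac{V_{t-1,j}}{\pi_j}-2\beta_t.$$

Dividing by $\eta_{t,j}$ and using line 6 gives $S_t\ge S_{t-1}+r_{t,j}-c_{t,j}-2\beta_t/\eta_{t,j}$. Therefore

$$\sum_{t=\tau_j}^Tr_{t,j}\le S_T+\sum_{t=1}^Tc_{t,j}+2\sum_{t=1}^T\frac{\beta_t}{\eta_{t,j}}.\tag{11}$$

We bound the three terms in turn. Since $V_{T,j}\le1$ and $\ln(1/\pi_j)\le2L_j$, we have $S_T\le2H$.

By Lemma 2(b), $c_{t,j}\le L_j\big[h(t/L_j)-h((t-1)/L_j)\big]$. The second term is therefore at most $H$.

For the third term, Lemma 2(a) and the monotonicity of $h$ give

$$\frac{\eta_{t,i}}{\eta_{t,j}}\le\frac{h(t)}{h(t/L_i)}\le L_i,\qquad\frac1{\eta_{T,i}}\le h(T)\le H.$$

Summation by parts gives

$$\sum_{i\ge1}\pi_iL_i=1+\sum_{i\ge2}\frac1i\ln\frac i{i-1}\le1+\sum_{i\ge2}\frac1{i(i-1)}=2.$$

Hence

$$\sum_{t=1}^T\frac{\beta_t}{\eta_{t,j}}\le\sum_{i\ge1}\pi_i\sum_{t=1}^T\frac{\eta_{t,i}}{\eta_{t,j}}\Big(\frac1{\eta_{t,i}}-\frac1{\eta_{t-1,i}}\Big)\le\sum_{i\ge1}\pi_iL_iH\le2H.$$

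The right side of (11) is thus at most $7H$. By Lemma 2(c), $7H\le287\,\Psi(T,L_j)$. This proves (7) and the first inequality of (8).

Since $\min\{A,B\}\le A^{2/3}B^{1/3}$, the minimum in (5) is at most $(TL^2\omega(\delta)^2/\mu)^{1/3}$. This gives the second inequality of (8). Splitting the supremum at any $\delta_0\in(0,1]$ gives

$$\Psi(T,L)\le L+\frac L{\mu\delta_0}+\Big(\frac{TL^2\omega(\delta_0)^2}\mu\Big)^{1/3}.$$

Divide by $T^{1/3}$, let $T\to\infty$, and then let $\delta_0\to0$. For vanishing $\omega$, this shows that $\Psi(T,L)=o(T^{1/3})$.

**Third step** We follow the classical analysis of histogram experts (Algoet, 1994; Györfi and Schäfer, 2003). Fix $k$. Almost surely, no cell of $C_k$ with probability zero is ever visited. For each remaining cell $A$, let

$$F_A(y)=\mathbb E\big[1_A(X_{-k}^{-1})\,l(y,X_0)\big].$$

This function is continuous and strongly convex, so it has a unique minimizer $y_A$.

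By Birkhoff's ergodic theorem, $t^{-1}\sum_{s=k+1}^{t-1}1_A(X_{s-k}^{s-1})\,l(y,X_s)\to F_A(y)$ almost surely, for all $y$ in a countable dense set. The functions $l(\cdot,x)$ are equicontinuous, so the convergence is uniform on $\mathcal Y$. The empirical minimizers therefore converge to $y_A$.

There are finitely many cells. Hence $\|y_t^{C_k}-y_{A_t}\|\to0$, where $A_t$ is the cell of $X_{t-k}^{t-1}$. By uniform continuity and the ergodic theorem, the average loss of the expert $C_k$ converges almost surely to

$$\mathcal V_k\triangleq\sum_AF_A(y_A)=\mathbb E\Big[\min_y\mathbb E[l(y,X_0)\mid\mathcal G_k]\Big],$$

where $\mathcal G_k$ is generated by the cell of $X_{-k}^{-1}$.

The $\mathcal G_k$ increase and generate $\mathcal F_\infty$. By martingale convergence and equicontinuity, $\mathbb E[l(\cdot,X_0)\mid\mathcal G_k]\to\mathbb E[l(\cdot,X_0)\mid\mathcal F_\infty]$ uniformly on $\mathcal Y$, almost surely. Bounded convergence then gives $\mathcal V_k\to\mathcal V^*$.

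By (7) with $j=N+k$, the upper limit of the average loss of SAK is almost surely at most $\mathcal V_k$, for every $k$. Together with (1), this proves (9). $\square$

Because (7) holds for all $j$ at once, SAK can also compete with every setting of a network's weights, including those that training never visits.

**Corollary 1.** *Let $\mathcal K=\{K_\theta:\theta\in[0,1]^P\}$ be strictly positive fixed kernels with a common window and default action. Suppose that $|\ln K_\theta-\ln K_{\theta'}|\le A\|\theta-\theta'\|_\infty$ everywhere. Then there is a pool for which SAK satisfies (9) and, for $T\ge2$,*

$$\mathbf{Regret}(\mathcal K,T)=O\big(\Psi(T,P\ln T)\big)=O\big(T^{1/3}(P\ln T)^{2/3}+P\ln T\big).$$

*The constants depend only on $A$, $\sigma$ and $\mathcal Y$.*

An example is $K_\theta(u,v)=\exp(-\|\Phi_\theta(u)-\Phi_\theta(v)\|^2)$, where $\Phi_\theta$ is a ReLU network of fixed architecture with $P$ bounded weights. The pool is exponentially large in $P$, so the corollary makes no claim of efficiency.

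*Proof.* If $\|\theta-\theta'\|_\infty\le\epsilon$, the normalized weights in (4) agree within a factor $e^{2A\epsilon}$. Their $\ell_1$ distance is then at most $4A\epsilon$. Adding the strong convexity inequalities of the two normalized objectives at their minimizers gives

$$\sigma\|y_t^{K_\theta}-y_t^{K_{\theta'}}\|^2\le4A\epsilon.$$

Let $\mathcal Y$ contain the ball of radius $r$ about a point $o$. In round $n$, activate $C_n$ and the experts $(1-2^{-n})y_t^{K_{\theta'}}+2^{-n}o$, where $\theta'$ runs over a grid of mesh $\sigma r^24^{-n}/(4A)$.

For any $\theta$, the nearest grid point satisfies $\|y_t^{K_{\theta'}}-y_t^{K_\theta}\|\le2^{-n}r$ in all rounds. Its expert therefore plays $(1-2^{-n})y_t^{K_\theta}+2^{-n}o_t$ for some $o_t\in\mathcal Y$. By convexity, it loses at most $2^{-n}$ more per round than $K_\theta$. For $n=\lceil\log_2T\rceil$, its index $j$ has $\ln j=O(P\ln T)$, and (7) gives the bound. The third step above again yields (9). $\square$

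## 4 Lower Bounds

### 4.1 Optimality of the regret

Let $R$ be the diameter of $\mathcal Y$. Strong convexity at the midpoint of a diameter shows that $\mathcal L(\sigma,\omega)$ is empty unless $\sigma R^2\le8$. The condition on $\sigma$ below thus omits only a constant factor of the possible range.

**Theorem 2.** *Let $d\ge2$ and $\sigma R^2\le1/2$, and let $\omega$ be a vanishing modulus. There is a single loss $l\in\mathcal L(\sigma,\omega)$ with the following property. For all $N\ge2$ and $T\ge3\log_2N$, there are an i.i.d. process with a bounded density and a class $\mathcal K$ of at most $N$ learned Mahalanobis kernels such that every strategy has*

$$\mathbb E\,\mathbf{Regret}(\mathcal K,T)\ge\frac{\Psi(T,1+\ln N)}{3000}.$$

Such processes satisfy all the assumptions of Uziel (2020). Taking $\delta=T^{-1/3}$ in (5) gives $\Psi\ge T^{1/3}\omega(T^{-1/3})$, and by (3) a modulus can vanish arbitrarily slowly. So for every sequence $\varepsilon_T\to0$, there is one loss whose minimax regret exceeds $\varepsilon_TT^{1/3}$ for all large $T$. The rate $o(T^{1/3})$ therefore cannot be improved.

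The proof chooses the rule that learns the kernels. Theorem 2 thus concerns guarantees that hold for all learning rules, and makes no claim about the particular triplet updates of ONLK.

*Proof.* The use of independent blocks of random outcomes is standard (see Ben-David *et al.*, 2009). The specific ingredient is a rare steep loss that exactly balances a frequent mild one.

**First step** We show how to realize prescribed losses and experts in the game. Fix $b\in\mathcal Y$ and put $q(y)=\frac\sigma2\|y-b\|^2$. Then

$$|q(y)-q(y')|\le\sigma R^2\rho(y,y')\le\tfrac12\omega(\rho(y,y')).$$

Let $g_1,g_2,\dots$ be convex functions on $\mathcal Y$ with increments at most $\frac12\omega(\rho(y,y'))$ and with $\sup|g_n|\to0$. Choose continuous functions $\varphi_n:\mathcal X\to[0,1]$ with disjoint supports, such that $\varphi_n=1$ on a ball $U_n$. The series

$$l(y,x)=q(y)+\sum_n\varphi_n(x)\,g_n(y)\tag{12}$$

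converges uniformly and defines a member of $\mathcal L(\sigma,\omega)$. An observation drawn uniformly from $U_n$ presents the loss $q+g_n$. Any finite mixture of such draws has a bounded density.

Under such an i.i.d. law, almost surely the observations are distinct and no three are collinear. Consider a Mahalanobis kernel with window $1$ and default action $b$. Given $2\le s\le t-1$, let $P_\perp$ be the projection orthogonal to $x_{s-1}-x_{t-1}$. If $M_t=\Gamma P_\perp+\Gamma^{-1}I$ with $\Gamma$ large, then only round $s$ has positive weight in (4). If $M_t=\Gamma I$ with $\Gamma$ large, no round does. A learning rule can therefore make its expert play either $b$ or the minimizer of $l(\cdot,x_s)$, for any past round $s\ge2$.

**Second step** Let $e$ be a unit vector that attains the minimal width. Choose $a,b\in\mathcal Y$ with $a-b=we$. Then $\zeta(y)\triangleq\langle y-b,e\rangle/w$ lies in $[0,1]$ on $\mathcal Y$, and $|\zeta(y)-\zeta(y')|\le\rho(y,y')$. Apply (12) to the functions

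$$g^0=\frac\zeta2,\qquad g^\delta=\frac{\omega(\delta)}2\Big(1-\frac\zeta\delta\Big)_+,\qquad\delta\in\{1,\tfrac12,\tfrac14,\dots\}.$$

They are admissible because $\rho\le\omega(\rho)$ and $\omega(\delta)\min\{1,\rho/\delta\}\le\omega(\rho)$, and because $\omega$ is vanishing.

We have $q\ge\mu\zeta^2/2$, with equality on the segment $[b,a]$. Also $\mu\delta\le1/2\le\omega(\delta)/(2\delta)$. Hence $q+g^\delta$ is minimized at $b_\delta\triangleq b+\delta we$.

Fix such a $\delta$, abbreviate $\omega=\omega(\delta)$, and put $p=\delta/(\delta+\omega)\le1/2$. Let $\xi_t$ be independent Bernoulli$(p)$ variables. Round $t$ presents $q+g^\delta$ if $\xi_t=1$, and $q+g^0$ otherwise. Every action has expected loss at least

$$\tfrac12\big[(1-p)\zeta+p\,\omega\,(1-\zeta/\delta)\big]=\tfrac12p\,\omega,$$

and $b$ attains this value. So no strategy beats the constant action $b$ in expectation. Moreover,

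$$l(b,X_t)-l(b_\delta,X_t)=\tfrac12\big[(\omega+\delta)(\xi_t-p)-\mu\delta^2\big].$$

Let $B=\lfloor\log_2N\rfloor$, and let $n$ be an integer with $1\le n\le T/(3B)$. After round $1$, mark off consecutive blocks $I_0,\dots,I_B$ of $n$ rounds each. They fit because $1+(B+1)n\le3Bn$.

Create one expert for each subset of $\{I_1,\dots,I_B\}$. If $\xi_s=1$ for some $s\in I_0$, the expert plays $b_\delta$ on the blocks of its subset. In all other cases it plays $b$. By the first step, these are kernel experts. The best of them collects the gain of $b_\delta$ over $b$ on every block where that gain is positive. Let $Z$ be a centered Binomial$(n,p)$ variable. By independence of the blocks,

$$\mathbb E\,\mathbf{Regret}\ge\big(1-(1-p)^n\big)\,\frac B2\ \mathbb E\big[(\omega+\delta)Z-n\mu\delta^2\big]_+.\tag{13}$$

**Third step** It remains to choose $\delta$ and $n$. For $\delta=n=1$, the right side of (13) is $B(1-\mu)/8\ge B/16$.

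Next, suppose that $2\omega/\delta\le n\le\omega/(81\mu^2\delta^3)$. Then $np\ge1$, so the first factor in (13) is at least $1/2$. The variance $v=np(1-p)$ is at least $1/2$, and $\mathbb EZ^4\le3v^2+v\le5v^2$. By Hölder's inequality,

$$\mathbb EZ_+=\tfrac12\mathbb E|Z|\ge\frac{v^{3/2}}{2(\mathbb EZ^4)^{1/2}}\ge\frac29\sqrt v.$$

Furthermore, $(\omega+\delta)^2v=n\delta\omega$ and $n\mu\delta^2\le\frac19\sqrt{n\delta\omega}$. The right side of (13) is therefore at least $B\sqrt{n\delta\omega}/36$.

Now put $\nu=\min\{T/(3B),\ \omega/(81\mu^2\delta^3)\}$. If $\nu\ge4\omega/\delta$, we take $n=\lfloor\nu\rfloor\ge\nu/2$. Otherwise $\sqrt{\nu\delta\omega}\le2$, and we use the instance with regret $B/16$. In either case, some instance has expected regret at least

$$\frac B{51}\sqrt{\nu\delta\omega}\ \ge\ \frac1{459}\min\Big\{\sqrt{TB\delta\omega},\ \frac{B\omega}{\mu\delta}\Big\}.$$

Rounding an arbitrary $\delta\in(0,1]$ down to a power of two reduces this minimum by a factor of at most $2$. Combining with the bound $B/16$, some instance has expected regret at least $\Psi(T,B)/1000$. Finally, $1+\ln N\le3B$, so $\Psi(T,1+\ln N)\le3\Psi(T,B)$. $\square$

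### 4.2 Comparison with averaging rules

Call a strategy an *averaging rule* for $\mathcal K$ if it always predicts in the convex hull of $\{y_t^K:K\in\mathcal K\}$. The nested aggregation of ONLK is such a rule, whatever learning rates it uses.

**Theorem 3.** *Let $d\ge2$, $\mathcal Y=[0,1]^2$ and $\sigma\le1/4$, and let $\omega$ be a vanishing modulus. There is a loss in $\mathcal L(\sigma,\omega)$ with the following property. For each $\delta\in\{1,\frac12,\frac14,\dots\}$, there are an i.i.d. process with a bounded density and a class $\mathcal K$ of two learned Mahalanobis kernels such that every averaging rule has, for all $T$,*

$$\mathbb E\,\mathbf{Regret}(\mathcal K,T)\ge\frac{\omega(\delta)\sqrt T}{7}-\frac{\sigma\delta^2T}2-3.$$

*Proof.* Let $e_1,e_2$ be the coordinate vectors. Use (12) with $b=0$ and the functions

$$g^{j,\delta}(y)=\frac{\omega(\delta)}2\Big(1-\frac{\langle y,e_j\rangle}\delta\Big)_+,\qquad j=1,2.$$

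As before, $q+g^{j,\delta}$ is minimized at $\delta e_j$. Each round presents this loss for an independent, uniformly random type $j$. Expert $j$ plays $0$ until a round $s\ge2$ of type $j$ has occurred, and plays $\delta e_j$ afterwards. In expectation it plays $0$ for at most three rounds, and each such round adds at most $1/2$ to its loss.

An averaging rule has $\langle y_t,e_1+e_2\rangle\le\delta$, so its expected loss in each round is at least $\omega(\delta)/4$. Let $Z$ be the difference between the counts of the two types. The better of the constant actions $\delta e_1$ and $\delta e_2$ has total loss

$$\frac{\omega(\delta)}4\,(T-|Z|)+\frac{\sigma\delta^2T}2.$$

Since $\mathbb EZ^2=T$ and $\mathbb EZ^4\le3T^2$, Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{T/3}$. The claim follows from $4\sqrt3<7$. $\square$

Table 1 compares Theorem 3 with Theorems 1 and 2. The first row uses $\omega(\delta)=\min\{1,\Lambda\delta\}$ with $\Lambda$ arbitrarily large. The second takes $\delta$ to be a small constant multiple of $T^{-1/(4-2\alpha)}$. The third takes $\delta$ of order $1/\Lambda$ and $T$ a small constant multiple of $\Lambda^4$.

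Table 1: Worst-case regret for two kernels on $[0,1]^2$, with $\sigma=1/4$

| Strongly convex losses | Every averaging rule | Minimax regret, attained by SAK |
|---|---|---|
| Continuous | $\Omega(T^{1/2})$ | $\Theta(T^{1/3})$ |
| $\alpha$-Hölder, $0<\alpha<1$ | $\Omega(T^{(1-\alpha)/(2-\alpha)})$ | $\Theta(T^{(1-\alpha)/(3-\alpha)})$ |
| $\Lambda$-Lipschitz, worst horizon, $\Lambda\to\infty$ | $\Omega(\Lambda^2)$ | $\Theta(\Lambda)$ |

The gap in the first row persists for a single loss. Given $\varepsilon_T\to0$, take $\delta$ of order $T^{-1/2}$ and a slowly vanishing modulus from (3). Every averaging rule then has worst-case regret at least $\varepsilon_T\sqrt T$ for all large $T$, while SAK has regret $o(T^{1/3})$.

## 5 Conclusions

For continuous, strongly convex losses, the regret to the best learned kernel can be reduced from $O(\sqrt T)$ to $o(T^{1/3})$, while the average loss converges to $\mathcal V^*$ for every stationary and ergodic process. The function $\Psi$ gives the minimax regret up to universal constants. It depends on the decision set only through its width, and averaging the kernels' predictions cannot attain it in general.

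The results are worst-case statements. We have not optimized the constants or run experiments, and particular losses, such as the exp-concave logarithmic portfolio loss, can be easier. It remains open whether the guarantee of Corollary 1 can be obtained efficiently for useful families of networks.
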